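# How Long Can a Watermark Key Be Reused? Sharp Thresholds for the Server and User Scenarios on Low-Rank Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Every image released under a watermark key leaks information about that key. We determine how many images the best possible watermark can carry before it becomes removable. Let the data be Gaussian of rank $r$, let the watermark move each image by at most $\lambda$, where $\log r\ll\lambda^2\ll r$, and require the attacker to keep cosine similarity $\rho$ with its target. Put $C=\rho^2\lambda^2/(2(1-\rho^2))$, and let the false positive rate be $e^{-b}$ with $b/C\in(0,1)$ fixed. For stateless watermarks, with unlimited computation on both sides, the logarithm of the optimal key lifetime is asymptotically

$$\frac{(\rho\sqrt C+\sqrt{C-b})^2}{1-\rho^2}$$

if the attacker only observes watermarked images. It is only $C-b$ if the attacker may submit images to the embedder. The attack in the second case extends to every data distribution, given an exact diffusion sampler. The attack in the first case rests on a new structure theorem, which approximates noised distributions by mixtures of bounded-degree polynomial images of a Gaussian.

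## 1 Introduction

Shallow Diffuse [LZQ24] asks for a watermark that is *consistent* with the original image, is *robust* to attacks, and works in two settings. In the *server scenario*, a provider marks the images that it generates. In the *user scenario*, the watermark is added to a supplied image. The method withstands noise and regeneration well. Under the averaging attacks of [YCSS24], which pool many images marked with one key, its reported detection rate falls to between 0.54 and 0.62.

A fixed pattern is easy to estimate, so one may try randomized, content-dependent or cryptographic patterns. How much can such designs gain? The general bounds known to us concern an attacker who holds one image [Zha+24, Sab+24] or a key that is used once [CL02, MO03]. Analyses of key leakage treat particular schemes [CFF05, BF13, GG26]. Appendix A discusses this work further.

We answer the question for all stateless watermarks on low-rank Gaussian data, in the range $\log r\ll\lambda^2\ll r$ and without computational limits.

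**Our contributions.**

- **The server scenario.** Theorem 1 gives the exact exponent of the key lifetime. Below it, one watermark survives every attack. Above it, one attack removes every watermark, without knowing the scheme or querying the detector. The exponent is the same whether or not the attacker sees the originals of the pooled images.
- **The user scenario.** Theorem 2 gives the exact exponent when the attacker chooses the images. It is smaller by a factor of at least $(1+\rho)/(1-\rho)$, which is $19$ at $\rho=0.9$. No watermark can keep the optimal server lifetime once users may query it.
- **A structure theorem.** Theorem 3 covers noised distributions of bounded relative entropy with one universal family of components, each described by polynomially many bits. The size of the score controls the density of the components, with the constant needed for Theorem 1.

## 2 Preliminaries

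### 2.1 Diffusion and Low-Rank Data

Let $\gamma=\mathcal N(0,I_r)$. The forward diffusion $P_t$ sends $x$ to $e^{-t}x+\sqrt{1-e^{-2t}}\,g$, where $g\sim\gamma$. It acts on functions and on measures. We fix $\rho\in(0,1)$ and write $\sigma=\sqrt{1-\rho^2}$. For a data distribution $\mu$, let $\mu_\rho$ be the law of $\rho x+\sigma g$ with $x\sim\mu$.

Our data model is $\mu=\mathcal N(0,UU^\top)$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns. Its posterior mean predictor is linear, with Jacobian $\rho UU^\top$ of rank $r$. It therefore satisfies the assumptions of [LZQ24] exactly.

We work in the coordinates $U^\top x$, so that $\mu=\gamma$. This loses nothing. Our attacks can first project onto the range of $U$, which moves a watermarked image by at most $\lambda\ll\sqrt r$. Our detector can also project, which only increases the cosine between an attacked image and a target in that range.

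For finite measures, $p\le_\epsilon q$ means that $p(E)\le q(E)+\epsilon$ for every measurable $E$. This relation is preserved by Markov kernels.

### 2.2 Watermarks and Attacks

A **$(\lambda,b)$-watermark** consists of a random key, a randomized embedder $x\mapsto y$ and a detector, with two properties:

- $\|y-x\|\le\lambda$ always;
- the detector accepts an independent $x\sim\mu$ with probability at most $e^{-b}$, averaged over the key.

The detector sees only the key and the tested image. The embedder is *stateless*: its calls are independent given the key. The key may have any length.

A **$\rho$-attack** receives the watermarked version $y$ of a fresh $x\sim\mu$. It returns $z\ne0$ with $\langle z,y\rangle\ge\rho\|z\|\|y\|$. The true positive rate (TPR) is the probability that the detector accepts $z$. The attack has one of two resources:

- **Server scenario:** $N$ further independent images from $\mu$, watermarked under the same key.
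- **User scenario:** $Q$ adaptive calls to the embedder, on images of its choice.

It never sees the key, the detector's answers or the original of its target. For $0<b<C$, define

$$C=\frac{\rho^2\lambda^2}{2\sigma^2},\qquad \theta_{\rm srv}=\frac{(\rho\sqrt C+\sqrt{C-b})^2}{\sigma^2},\qquad \theta_{\rm usr}=C-b.$$

## 3 Watermarking and Removal with a Reused Key

### 3.1 Injection and Detection

The optimal watermark is a version of Costa's random code [Cos83]. It reinforces a secret direction with which the image is already correlated.

> **Algorithm 1** (parameters $a,\tau,n_1,n_2$).
>
> *Key.* Draw an $n_1\times n_2$ table of independent uniform unit vectors $e_{ij}$.
>
> *Inject.* Draw a uniform row $i$. Return $x+\lambda e_{ij}$ for the first $j$ with $\langle e_{ij},x\rangle\ge a\|x\|/\sqrt r$. If there is none, return $x$.
>
> *Detect.* Accept $z\ne0$ if $\langle e_{ij},z\rangle\ge\tau\|z\|/\sqrt r$ for some $i,j$.

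Raising $a$ makes independent images less likely to share a direction. Raising $n_1$ does the same for chosen images. Both give the detector more chances of a false alarm.

### 3.2 Removal in the User Scenario

The attack regenerates its target many times and has each regeneration watermarked. It then subtracts a watermark residual that explains the target well. Define

$$L(x,y,z)=\exp\frac{\|z-\rho x\|^2-\|z-\rho y\|^2}{2\sigma^2}.$$

> **Algorithm 2** (parameter $\Gamma$).
>
> 1. Set $z=\rho y+\sigma g$.
> 2. For $i=1,\dots,Q$, draw $x_i$ from the posterior of $x\sim\mu$ given $\rho x+\sigma g=z$. Query the embedder for $y_i$. With probability $\min\{1,L(x_i,y_i,z)/\Gamma\}$, stop and return $z'=z-\rho(y_i-x_i)$.
> 3. Otherwise return $z'=z$.

Each posterior draw is one run of the exact reverse diffusion.

### 3.3 Removal in the Server Scenario

Here the attacker cannot sample near its target, so it must learn where watermarked images concentrate. It uses a finite family $\mathcal G$ of probability densities with respect to $\gamma$, built from Theorem 3.

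> **Algorithm 3** (parameters $s,\zeta,\eta,K,b'$).
>
> 1. Run the forward diffusion for time $\log(1/\rho)+s$ on the $N$ images and on the target, obtaining $z_1,\dots,z_N$ and $z$.
> 2. Set $\hat g=1$. While some $g\in\mathcal G$ satisfies $g(z_i)>e^{\zeta K}\hat g(z_i)$ for more than $\eta N$ indices $i$, replace $\hat g$ by $\max(\hat g,g)$.
> 3. If $\hat g(z)\le e^{b'}$, return $z$. Otherwise move $z$ by the kernel of Lemma 2 that transports $\hat q\propto\hat g\gamma$ to $\gamma$.

## 4 Theoretical Justification

**Assumption 1** (with constant $c$). The data are Gaussian of rank $r\ge2$ as in Section 2.1, and $c^{-1}\log r\le\lambda^2\le cr$.

The upper limit allows a small constant distortion per latent coordinate.

**Theorem 1 (Key lifetime in the server scenario).** *For all $\rho,\beta,\varepsilon\in(0,1)$ there is $c>0$ such that the following hold under Assumption 1, with $b=\beta C$.*

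*(i) If $\log N\le(1-\varepsilon)\theta_{\rm srv}$, there is a $(\lambda,b)$-watermark with TPR at least $1-\varepsilon$ against every $\rho$-attack that sees $N$ watermarked images together with their originals.*

*(ii) If $\log N\ge(1+\varepsilon)\theta_{\rm srv}$, there is one $\rho$-attack that sees only $N$ watermarked images and reduces the TPR of every $(\lambda,b)$-watermark to at most $\varepsilon$.*

For comparison, averaging estimates a fixed additive pattern from polynomially many images. Theorem 1 shows that the best design lasts exponentially long in $\lambda^2$, and it identifies the exponent.

**Theorem 2 (Key lifetime in the user scenario).**

*(i) Let $\mu$ be any distribution on $\mathbb R^d$. Let $Q\ge1$, $v>0$ and $\Gamma=\exp(C+v\sqrt{2C})$. For every $(\lambda,b)$-watermark and every key, Algorithm 2 satisfies $\|z'-z\|\le\rho\lambda$ and*

$$\operatorname{law}(z')\le_{e^{-v^2/2}}(1+\Gamma/Q)\,\mu_\rho .$$

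*Hence, after decoding $z'$ with any sampler that maps $\mu_\rho$ to $\mu$,*

$$\mathrm{TPR}\le e^{-b}+\frac{e^{\,C-b+v\sqrt{2C}}}{Q}+e^{-v^2/2}.$$

*(ii) For all $\rho,\beta,\varepsilon\in(0,1)$ there is $c>0$ such that the following hold under Assumption 1, with $b=\beta C$. If $\log Q\le(1-\varepsilon)\theta_{\rm usr}$, some $(\lambda,b)$-watermark has TPR at least $1-\varepsilon$ against every $\rho$-attack with $Q$ queries. If $\log Q\ge(1+\varepsilon)\theta_{\rm usr}$, one such attack reduces the TPR of every $(\lambda,b)$-watermark to at most $\varepsilon$.*

Regeneration alone forces $b\lesssim C$ [Zha+24]. Theorem 2 strengthens this to $b+\log Q\lesssim C$, so security and false positives draw on one budget. Moreover,

$$\frac{\theta_{\rm srv}}{\theta_{\rm usr}}=\frac{(1+\rho/\sqrt{1-\beta})^2}{1-\rho^2}\ge\frac{1+\rho}{1-\rho}.$$

The hard statement is Theorem 1(ii), since the embedder is arbitrary. The next theorem makes its output law learnable. For a scale $K>0$, put

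$$\mathsf d(p,q)=\inf\ \mathbb E\min\{\|X-X'\|/\sqrt K,\,1\},$$

where the infimum is over couplings of $p$ and $q$.

**Theorem 3 (Structure of noised distributions).** *For all $t>0$ and $\eta\in(0,1)$ there is $m$ with the following property. For all $r\ge2$, $K\ge m$ and $0\le\ell\le\sqrt K$, there is a nonempty family $\mathcal S$ of at most $\exp(r^m)$ probability measures on $\mathbb R^r$ such that:*

*(a) Every $q\in\mathcal S$ satisfies $q\le e^{\ell^2/2+\eta K}\gamma$. It is within $\mathsf d$-distance $\eta$ of the image of a Gaussian vector under a polynomial map of degree at most $m$.*

*(b) Let $\mathrm{KL}(\nu\|\gamma)\le K$, and write $p=P_t\nu=e^u\gamma$. If $A\subset\{0\le u\le K,\ \|\nabla u\|\le\ell\}$ and $p(A)\ge\eta$, then $p(\cdot\mid A)$ is within $\mathsf d$-distance $\eta$ of a mixture of members of $\mathcal S$.*

Theorem 3 explains the formula for $\theta_{\rm srv}$. After noising, only the region $u\gtrsim b$ can support detection. A gradient inequality (Lemma 1) shows that on most of this region

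$$\tfrac12\|\nabla u\|^2\lesssim\tfrac12\ell^2:=\frac{(\sqrt C+\rho\sqrt{C-b})^2}{\sigma^2}.$$

To reproduce a density of at least $e^b$ from components of density at most $e^{\ell^2/2}$, about $e^{\ell^2/2-b}$ components suffice. Each costs only polynomially many samples to learn. Expanding the squares gives

$$\frac{(\sqrt C+\rho\sqrt{C-b})^2}{\sigma^2}-b=\theta_{\rm srv}.\tag{1}$$

## 5 Conclusion

On low-rank Gaussian data, consistency, robustness and the false positive rate determine the exponent of a key's lifetime. Seeing the originals of other images does not change this exponent, whereas choosing them does. The results are information-theoretic: Algorithms 1 and 3 are not efficient. They do not cover stateful embedders or $\lambda^2=O(\log r)$, and we do not determine the server exponent for non-Gaussian data.

## A Related Work

### A.1 Image Watermarking

The capacity of watermarking with a one-time key is classical [CL02, MO03]. Algorithm 1 follows [Cos83] and is also a spherical filter in the sense of [BDGL16]. We claim no novelty for this code. Our contribution is to show that, suitably tuned, it is optimal under key reuse among all stateless watermarks.

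Measuring security by the number of observed images goes back at least to [CFF05]. Recent work [GG26] analyzes this number for neural watermarks under a PCA attack. Attacks that use an embedder appear in [CL98] and, empirically, in [BMR26]. Algorithm 2 uses rejection sampling as in channel simulation [HJMR10]. Pseudorandom watermarks [GZS25] aim at computational security, which Theorem 1 does not exclude. Algorithm 2 needs only $Q$ regenerations, so cryptography cannot evade Theorem 2.

### A.2 Structure of High-Dimensional Distributions

Mean-field theory approximates a measure by mixtures of product measures or Gaussian translates. It assumes low gradient complexity [CD16, Eld18] or small dual total correlation [Aus20]. Theorem 3 allows polynomial components instead. Its error is a small multiple of $\sqrt K$ even when $K\ll r$. Regularity lemmas for Gaussian polynomials [HMP24, Jon26] concern a fixed degree, whereas the densities considered here can have significant Hermite components of degree comparable to $K$.

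Our proof borrows three ideas: starting Langevin dynamics at data points [KLV25], the stability of Langevin dynamics over bounded times [GJW24], and Lasry–Lions regularization [LL86]. Lemma 1 is in the spirit of Hamilton's gradient estimate [Ham93].

## B Proofs in Section 4

In B.1 and B.2, $o(1)$ refers to $c\to0$ with all other constants fixed. It is uniform over watermarks and attacks. In this limit $r,\lambda\to\infty$, $\log r=o(\lambda^2)$ and $\lambda^2=o(r)$. Facts (F1)–(F5) and the lemmas are in Appendix C.

### B.1 Proof of Theorem 1

**Part (i).** Let $a$ be a fixed positive multiple of $\lambda$, and let $p_a$ be the cap probability in (F5). Use Algorithm 1 with

$$n_2=\lceil\lambda/p_a\rceil,\qquad\tau=\rho(a+\lambda)-\zeta\lambda,$$

for a small constant $\zeta>0$. By (F5), each fixed image is accepted with probability at most $n_1n_2e^{-\tau^2/2}$, and $\log n_2=a^2/2+o(\lambda^2)$. Put

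$$\psi(a)=\tfrac12\rho^2(a+\lambda)^2-\tfrac12a^2=C-\tfrac12\big(\sigma a-\rho\sqrt{2C}\big)^2.$$

For $\zeta$ small enough, the false positive rate is at most $e^{-b}$ provided that

$$\psi(a)-b-\log n_1=\Omega(\lambda^2).\tag{2}$$

*One codeword.* Fix a codeword $e$. Condition on the event that $\langle e,x\rangle\ge a\|x\|/\sqrt r$ and $|\|x\|-\sqrt r|\le r^{1/4}$. For $y=x+\lambda e$,

$$\alpha:=\frac{\langle e,y\rangle}{\|y\|}\ge\frac{a\|x\|/\sqrt r+\lambda}{\|x\|+\lambda}=(1-o(1))\frac{a+\lambda}{\sqrt r}.$$

The conditional law of $(x,e)$ is rotation invariant. Given $(y,\alpha)$, we therefore have $e=\alpha y/\|y\|+\sqrt{1-\alpha^2}\,e'$, with $e'$ a uniform unit vector in $y^\perp$.

Suppose a $\rho$-attack computes $z$ from $y$ and from data independent of $(x,e)$. Then $\langle e,z\rangle/\|z\|\ge\rho\alpha-|\langle e',z\rangle|/\|z\|$. A miss requires the last term to exceed $\zeta\lambda/(2\sqrt r)$. By (F5), this has probability at most

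$$2e^{-\zeta^2\lambda^2/16}.\tag{3}$$

*The full key.* Take $n_1=1$ and $a^2=2(1-\varepsilon')\theta_{\rm srv}$, where $\varepsilon'\in(0,\varepsilon)$ is small enough that $\sigma a>\rho\sqrt{2C}$. Since $\psi(\sqrt{2\theta_{\rm srv}})=b$, condition (2) holds.

For each $j$, consider the $N$ pairs that the embedder would produce if codeword $j$ were deleted. These pairs are independent of $(x,e_{1j})$. Given $(x,e_{1j})$, they differ from the true pairs with probability at most $Np_a$. The target finds no codeword with probability at most $e^{-\lambda}$. A union bound over its codeword gives

$$1-\mathrm{TPR}\le o(1)+e^{-\lambda}+n_2p_a\big(Np_a+2e^{-\zeta^2\lambda^2/16}\big)=o(1),$$

because $n_2p_a\le\lambda+1$ and $Np_a\le e^{-(\varepsilon-\varepsilon')\theta_{\rm srv}}$.

**Part (ii).** For any fixed $s>0$, we build an attack whose cosine with the target is $\rho e^{-s}-o(1)$ or more, outside an event of arbitrarily small probability. This suffices. Indeed, we may run it with a slightly larger $\rho_1$, the same $b$, and $\rho_1e^{-s}>\rho$, and return $y$ whenever the cosine is below $\rho$. The ratio $\theta_{\rm srv}/\lambda^2$ is continuous in $\rho$ for fixed $b/\lambda^2$.

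*Step 1: parameters.* Let $t=\log(1/\rho)$, and set

$$K=\frac{8C}{\sigma^2}+\frac{\lambda^2}{2(e^t-1)},\qquad b'=b-4\zeta K,$$

$$\ell=\frac{\sqrt2}{\sigma}\Big(\sqrt C+\rho\sqrt{C-b'+\zeta K}\Big),\qquad M=\big\lceil e^{\ell^2/2-b'+2\zeta K}\big\rceil.$$

By (1), we can choose a constant $\zeta>0$ with $5\zeta K<b$ and $Me^{\zeta K}\le N$. Then $b'>0$, $\ell^2\le K$ and $\zeta<1/40$. Choose a constant $\eta>0$ with

$$\eta\le\zeta\min\{1,e^{2s}-1\},\qquad 9\sqrt\eta\le\varepsilon.$$

Let $\mathcal S$ be the family of Theorem 3 for $(t/2,\eta,r,K,\ell)$. Let $\mathcal G$ consist of the densities of $P_s(M^{-1}\sum_{i\le M}q_i)$ with $q_i\in\mathcal S$. These densities are at most $e^K$, and $\log|\mathcal G|\le Mr^m$. None of these choices depends on the watermark.

*Step 2: one member of $\mathcal G$ covers the watermark.* Fix the key. Let $\nu$ be the law of a watermarked image, and write $p=P_t\nu=e^u\gamma$. Convexity of relative entropy gives $\mathrm{KL}(P_{t/2}\nu\|\gamma)\le\lambda^2/(2(e^t-1))\le K$. Let

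$$A=\{b'\le u\le K,\ \|\nabla u\|\le\ell\}.$$

Lemma 1 with $v=\zeta K$ gives $p(\{u\ge b'\}\setminus A)=o(1)$. Hence

$$p\le_{o(1)}e^{b'}\gamma+p|_A.\tag{4}$$

Suppose $p(A)\ge\eta$. Theorem 3 provides a mixture $\bar q$ of members of $\mathcal S$ with $\mathsf d(p(\cdot\mid A),\bar q)\le\eta$. Let $\bar q_M$ be the average of $M$ independently sampled components. We identify measures with their densities relative to $\gamma$. At each point,

$$\operatorname{Var}\bar q_M\le\bar q\,e^{\ell^2/2+\eta K}/M\le\bar q\,e^{b'-\zeta K}.$$

Thus $\mathbb E|\bar q_M-\bar q|\le e^{-\zeta K/2}\bar q$ wherever $\bar q\ge e^{b'}$. Some realization therefore satisfies $\bar q\le_{o(1)}\bar q_M+e^{b'}\gamma$.

Couple $Z\sim p(\cdot\mid A)$ and $Z'\sim\bar q$ optimally. After discarding mass $\sqrt\eta+o(1)$ from the coupling, we have $\|Z-Z'\|^2\le\eta K$, and the second marginal is at most $\bar q_M+e^{b'}\gamma$.

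For $\|z-z'\|^2\le\eta K$, consider the log-likelihood ratio of $P_s\delta_z$ to $P_s\delta_{z'}$. Under the former it is $\mathcal N(w/2,w)$, with $w=\|z-z'\|^2/(e^{2s}-1)\le\zeta K$. So $P_s\delta_z\le_{o(1)}e^{\zeta K}P_s\delta_{z'}$. Integrate over the remaining coupling and use (4). We obtain $g\in\mathcal G$ with

$$p':=P_sp\ \le_{2\sqrt\eta}\ e^{\zeta K}(g+2e^{b'})\gamma.\tag{5}$$

If $p(A)<\eta$, then (5) follows from (4) for any $g\in\mathcal G$.

*Step 3: learning.* The points $z_i$ in Algorithm 3 are independent with law $p'$. The empirical mean of $\log\hat g$ stays in $[0,K]$ and increases by at least $\zeta\eta K$ per update. There are thus at most $n_0=\lceil1/(\zeta\eta)\rceil$ updates, and at most $(|\mathcal G|+1)^{n_0+1}$ possible sets $\{g>e^{\zeta K}\hat g\}$.

Since $N\ge Me^{\zeta K}$ and $r^m=e^{o(K)}$, Hoeffding's inequality and a union bound apply. With probability $1-o(1)$, the final $\hat g$ satisfies $p'\{g>e^{\zeta K}\hat g\}\le2\eta$ for all $g\in\mathcal G$. Condition on such a sample, and put $S=\{\hat g>e^{b'}\}$. Then (5) gives

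$$p'\le_{4\sqrt\eta}3e^{2\zeta K}\big(\hat g\,\mathbf 1_S+e^{b'}\mathbf 1_{S^c}\big)\gamma.\tag{6}$$

*Step 4: removal.* We have $1\le\int\hat g\,d\gamma\le n_0+1$, so $\hat q\le e^K\gamma$ and Lemma 2 applies. The noised target has law $p'$ and is independent of the sample. Applying the last step of Algorithm 3 to both sides of (6) gives

$$\operatorname{law}(\text{output})\le_{4\sqrt\eta}3e^{2\zeta K}(n_0+1+e^{b'})\gamma\le e^{b-\zeta K}\gamma.$$

Averaging over the key, the detector accepts with probability at most $4\sqrt\eta+o(1)$.

By (6) and Lemma 2, the last move exceeds $4\sqrt K=o(\sqrt r)$ with probability at most $4\sqrt\eta+3(n_0+1)e^{2\zeta K-K}$. Before that move, the law of large numbers gives norm $(1+o(1))\sqrt r$ and cosine $\rho e^{-s}+o(1)$ with $y$, with probability $1-o(1)$. The total probability of detection or of too small a cosine is at most $8\sqrt\eta+o(1)\le\varepsilon$. ∎

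### B.2 Proof of Theorem 2

**Part (i).** Fix the key. Let $X\sim\mu$, and let $Y$ be its watermarked version. Define two laws of $(X,Y,Z)$:

$$\mathbb P_0:\ Z=\rho X+\sigma g,\qquad\mathbb P_1:\ Z=\rho Y+\sigma g.$$

Then $d\mathbb P_1/d\mathbb P_0=L$. Under $\mathbb P_1$,

$$\log L=\frac{\rho^2\|Y-X\|^2}{2\sigma^2}+\frac\rho\sigma\langle Y-X,g\rangle.\tag{7}$$

The first term is at most $C$. Given $(X,Y)$, the second is centered Gaussian with variance at most $2C$. Hence $\mathbb E_0(L-\Gamma)_+\le\mathbb P_1(L>\Gamma)\le e^{-v^2/2}$.

The point $z$ in Algorithm 2 has law $\mathbb E_0[L\mid Z=z]\,\mu_\rho(dz)$. At an additive cost of $e^{-v^2/2}$, we may replace this law by $f\mu_\rho$, where $f(z)=\mathbb E_0[\min(L,\Gamma)\mid Z=z]$. Given $z$, the candidates are independent draws from $\mathbb P_0(\cdot\mid z)$, and each is selected with probability $f(z)/\Gamma$.

- On the event that a candidate is selected, the joint measure of that candidate and $z$ is at most $\min(L,\Gamma)\,\mathbb P_0\le\mathbb P_1$. Under $\mathbb P_1$, the output $Z-\rho(Y-X)$ has law $\mu_\rho$.
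- On the event that none is selected, the output has measure $f(1-f/\Gamma)^Q\mu_\rho\le(\Gamma/Q)\mu_\rho$.

Adding the two cases proves the domination. Decoding and averaging over the key gives the TPR bound. The bound on $\|z'-z\|$ is immediate.

**Part (ii).** For the attack, note that $\mu_\rho=\gamma$, so we can return $z'$ itself. Its cosine with $y$ is $\rho+o(1)$ with probability $1-o(1)$. Apply part (i) with $v=C^{1/4}$, after increasing $\rho$ slightly as in B.1.

For the watermark, use the construction of B.1 with $a=\rho\sqrt{2C}/\sigma$ and $n_1=\lceil\lambda Q\rceil$. Then $\psi(a)=C$, so (2) holds. Rows are drawn independently of the queries. With probability at least $1-Q/n_1$, no query uses the target's row. In that case the answers can be simulated from the other rows, which are independent of $x$ and of the target's row. By (3),

$$1-\mathrm{TPR}\le o(1)+Q/n_1+e^{-\lambda}+2n_2p_ae^{-\zeta^2\lambda^2/16}=o(1).\qquad∎$$

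### B.3 Proof of Theorem 3

The idea is to place a smooth Gibbs measure near any substantial part of $A$, split it into simple pieces with Lemma 3, and conclude by duality.

Constants in $O(\cdot)$ depend only on $t$. Set $\zeta=\eta/14$, and let $\delta$ be a sufficiently small multiple of $\zeta^3$. Put

$$p_0=\eta\zeta\delta/2,\qquad s=p_0\delta t/8,\qquad\chi=1/(e^{2t}-1).$$

We take $K$ large in terms of $(t,\eta)$. Differentiating the Gaussian kernel twice gives $\nabla^2u\succeq-\chi I$.

*Step 1: the family.* Let $\mathcal N$ be the family of Lemma 3 for $\zeta$ and the constant $\Lambda=\Lambda(t,\eta)$ specified in Step 3. For each $q^\circ\in\mathcal N$, choose one probability measure $q'$, if any exists, with

$$q'\le e^{\ell^2/2+7\zeta K}\gamma,\qquad\mathsf d(q',P_sq^\circ)\le2\zeta.$$

Let $\mathcal S$ consist of these measures and $\gamma$. For suitable $m$, it has the stated size and satisfies (a).

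*Step 2: duality.* Call $\varphi:\mathbb R^r\to[0,1]$ a *test* if it is $K^{-1/2}$-Lipschitz. By Kantorovich duality and the minimax theorem, (b) follows if for every test $\varphi$ there is $q'\in\mathcal S$ with

$$\int\varphi\,dq'\ge\bar\varphi-7\zeta,\qquad\text{where }\bar\varphi=\mathbb E_p[\varphi\mid A].\tag{8}$$

Fix $\varphi$. Since $0\le\varphi\le1$, we have $p(\varphi\ge\bar\varphi-\zeta\mid A)\ge\zeta$. Split $[0,K]$ into at most $2/\delta$ intervals of length at most $\delta K$. We obtain $A'\subset A$ and $h\in[0,K]$ such that $p(A')\ge p_0$ and, on $A'$,

$$\varphi\ge\bar\varphi-\zeta,\qquad h\le u\le h+\delta K.$$

*Step 3: a smooth Gibbs measure.* Let $d(y)=\operatorname{dist}(y,A')$ and $D=\max\{1,\sqrt{2/\chi}\}\sqrt K$. By (F2), there is a nonnegative $1$-Lipschitz function $\tilde d$ with

$$\min(d,D)-\delta\sqrt K\le\tilde d\le\min(d,D),\qquad\operatorname{Lip}(\nabla\tilde d)\le\frac1{\delta\sqrt K}.$$

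Define

$$\omega_0(v)=\ell v+\chi v^2/2,\qquad\omega(v)=\omega_0(v)+\zeta\sqrt K\,v,$$

$$F=-P_s[\omega(\tilde d)],\qquad\mathcal Z=\int e^Fd\gamma,\qquad\pi=e^F\gamma/\mathcal Z.$$

The gradient of $\omega(\tilde d)$ has norm $O(\sqrt K)$ and Lipschitz constant $O(1/\delta)$. The same holds for $\nabla F$. Gaussian integration by parts and Bessel's inequality also give $\|\nabla^2F\|_F=O(\sqrt{K/s})$. So $F$ satisfies the hypotheses of Lemma 3 with $\Lambda=O(1/\delta+1/\sqrt s)$.

*Step 4: $P_s\pi$ lies near $A'$.* On $A'$ we have $u\ge h$ and $\|\nabla u\|\le\ell$. The Hessian bound on $u$ then gives $u\ge h-\omega_0(d)$ everywhere. Also $\omega_0(D)\ge K\ge h$. Since $\int e^ud\gamma=1$,

$$\int e^{-\omega_0(\tilde d)}d\gamma\le2e^{-h+O(\delta K)}.\tag{9}$$

Next we bound $\mathcal Z$ from below. Write $P_{t-s}\nu=e^{u^-}\gamma$. Draw $Y$ from this law and $Z\sim P_s\delta_Y$, so that $Z\sim p$. Convexity of the entropy in time (F1) gives $\mathbb E[u^-(Y)-u(Z)]\le sK/t$. Moreover, $\mathbb Ee^{u(Z)-u^-(Y)}=1$, so $\mathbb E(u(Z)-u^-(Y))_+\le1$. By Markov's inequality,

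$$\mathbb P\{u^-(Y)>u(Z)+\delta K\}\le\frac{sK/t+1}{\delta K}\le\frac{p_0}4.$$

Let $B=\{P_s\mathbf 1_{A'}\ge p_0/4\}$. Then $\mathbb P(Z\in A',Y\notin B)\le p_0/4$. Thus, with probability at least $p_0/2$, both $Y\in B$ and $u^-(Y)\le h+2\delta K$. It follows that $\gamma(B)\ge(p_0/2)e^{-h-2\delta K}$.

For $y\in B$, the function $d$ has variance at most $1$ under $P_s\delta_y$ and vanishes with probability at least $p_0/4$. Hence $P_sd(y)\le2/\sqrt{p_0}$, and $F(y)\ge-O(\sqrt{K/p_0})\ge-\delta K$. Therefore

$$\log\mathcal Z\ge-h-4\delta K.\tag{10}$$

Let $Y'\sim P_s\pi$. Data processing and the Gibbs variational inequality give

$$-\mathbb E\,\omega(\tilde d(Y'))-\log\mathcal Z=\mathrm{KL}(\pi\|\gamma)\ge\mathrm{KL}(P_s\pi\|\gamma)\ge-\mathbb E\,\omega_0(\tilde d(Y'))-\log\int e^{-\omega_0(\tilde d)}d\gamma.$$

By (9) and (10), $\zeta\sqrt K\,\mathbb E\tilde d(Y')=O(\delta K)$. Let $\varphi_0=\min(d/\sqrt K,1)$, which is a test. Our choice of $\delta$ now gives

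$$\mathbb E\varphi_0(Y')\le\frac{\zeta^2}3,\qquad\int\|\nabla F\|^2d\pi\le\mathbb E\big(\ell+\zeta\sqrt K+\chi\tilde d(Y')\big)^2\le\ell^2+4\zeta K.\tag{11}$$

*Step 5: selecting a component.* Write $\pi=\int q_x\,\pi(dx)$ as in Lemma 3. By (11), the mean of $\mathrm{KL}(q_x\|\gamma)$ is at most $\ell^2/2+4\zeta K$. Consider the three conditions

$$\mathrm{KL}(q_x\|\gamma)\le\frac{\ell^2}2+5\zeta K,\qquad\int\varphi_0\,d(P_sq_x)\le\zeta,\qquad\mathsf d(q_x,\mathcal N)\le\zeta.$$

By Markov's inequality, the first holds with $\pi$-probability at least $\zeta$. Each of the others fails with probability at most $\zeta/3$. Fix $x$ satisfying all three.

Let $E=\{\log(dq_x/d\gamma)\le\ell^2/2+7\zeta K\}$. The positive part of the log-density has $q_x$-mean at most $\mathrm{KL}(q_x\|\gamma)+1$, so $q_x(E)\ge\zeta$. By Lemma 3(b) and Cauchy–Schwarz, conditioning on $E$ changes the mean of any test by at most $\sqrt{\Lambda'/(\zeta K)}\le\zeta$.

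Put $q=P_s[q_x(\cdot\mid E)]$. The kernel $P_s$ preserves $\gamma$ and contracts $\mathsf d$. Hence

$$q\le e^{\ell^2/2+7\zeta K}\gamma,\qquad\mathsf d(q,P_s\mathcal N)\le2\zeta,\qquad\int\varphi_0\,dq\le2\zeta.$$

By Step 1, some $q'\in\mathcal S$ has $\mathsf d(q,q')\le4\zeta$. Finally, $\varphi\ge\bar\varphi-\zeta-\varphi_0$ everywhere. So $\int\varphi\,dq'\ge\bar\varphi-\zeta-2\zeta-4\zeta$, which is (8). ∎

## C Auxiliary Results

We use the following standard facts.

**(F1)** [BGL14] Under $\gamma$, a $1$-Lipschitz function has variance at most $1$. It exceeds its mean by $v$ with probability at most $e^{-v^2/2}$. The relative Fisher information $I(q\|\gamma)=\int\|\nabla\log(dq/d\gamma)\|^2dq$ is at least $2\,\mathrm{KL}(q\|\gamma)$. The function $t\mapsto\mathrm{KL}(P_t\nu\|\gamma)$ is convex and nonincreasing.

**(F2)** [LL86] Let $f\ge0$ be bounded and $1$-Lipschitz, and let $\epsilon>0$. The function

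$$\tilde f(x)=\sup_y\inf_z\Big\{f(z)+\frac{\|y-z\|^2}{4\epsilon}-\frac{\|x-y\|^2}{2\epsilon}\Big\}$$

is nonnegative and $1$-Lipschitz. It satisfies $f-\epsilon\le\tilde f\le f$ and has a $(1/\epsilon)$-Lipschitz gradient.

**(F3)** [Str65] Suppose $q(E)\le q'\{\operatorname{dist}(\cdot,E)\le R\}+\epsilon$ for all closed $E$. Then $q$ and $q'$ have a coupling in which the distance exceeds $R$ with probability at most $\epsilon$.

**(F4)** (Entropy dissipation; see [LL23].) Let $dY=(-Y+f(Y))\,dv+\sqrt2\,dB$, where $f$ and all its derivatives are bounded. If the initial relative entropy is finite, the laws $q_v$ satisfy, in integrated form,

$$\frac d{dv}\mathrm{KL}(q_v\|\gamma)\le-\frac12I(q_v\|\gamma)+\frac12\int\|f\|^2dq_v.$$

**(F5)** For a uniform unit vector $e\in\mathbb R^r$, the probability $p_a=\mathbb P(e_1\ge a/\sqrt r)$ is at most $e^{-a^2/2}$. If $\log r\ll a^2\ll r$, then $p_a=e^{-(1+o(1))a^2/2}$.

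**Lemma 1 (Gradient inequality).** *Let $X\sim\gamma$ and $\|Y-X\|\le\lambda$. Let $Z=\rho Y+\sigma g$, with independent $g\sim\gamma$, have law $e^u\gamma$. For every $v>0$, with probability at least $1-2C/v^2$,*

$$u(Z)+\frac1{2\rho^2}\Big(\sigma\|\nabla u(Z)\|-\sqrt{2C}\Big)_+^2\le C+v.$$

*Proof.* Use the laws $\mathbb P_0,\mathbb P_1$ of B.2. Differentiating the Gaussian kernel gives $\nabla u(z)=\rho\sigma^{-2}(\mathbb E_1[Y\mid z]-\rho z)$. Hence

$$\|\mathbb E_1[X\mid z]-\rho z\|\ge\frac{\sigma^2}\rho\|\nabla u(z)\|-\lambda=\frac\sigma\rho\Big(\sigma\|\nabla u(z)\|-\sqrt{2C}\Big).$$

Under $\mathbb P_0$ we have $Z\sim\gamma$ and $X\mid z\sim\mathcal N(\rho z,\sigma^2I)$. Relative entropy with respect to this Gaussian is at least the squared shift of the mean divided by $2\sigma^2$. By data processing,

$$\frac{\|\mathbb E_1[X\mid z]-\rho z\|^2}{2\sigma^2}\le\mathrm{KL}\big(\mathbb P_1(\cdot\mid z)\,\|\,\mathbb P_0(\cdot\mid z)\big)=\mathbb E_1[\log L\mid z]-u(z).$$

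By (7), $\mathbb E_1[\log L\mid Z]$ is at most $C$ plus a variable with second moment at most $2C$. Chebyshev's inequality finishes the proof. ∎

**Lemma 2 (Short transport).** *If a probability measure satisfies $q\le e^K\gamma$, there is a Markov kernel that sends $q$ to $\gamma$ and moves a sample of $q$ by more than $4\sqrt K$ with probability at most $e^{-K}$.*

*Proof.* If $q(E)>e^{-K}$, then $\gamma(E)>e^{-2K}$. By (F1), the $\gamma$-mean of $\operatorname{dist}(\cdot,E)$ is at most $2\sqrt K$. So this distance exceeds $4\sqrt K$ with $\gamma$-probability at most $e^{-2K}$. Apply (F3). ∎

**Lemma 3 (Decomposition of smooth Gibbs measures).** *For all $\Lambda\ge1$ and $\zeta\in(0,1)$ there are $m,\Lambda'$ with the following property. For all $r\ge2$ and $K\ge1$ there is a family $\mathcal N$ of at most $\exp(r^m)$ laws, each the image of a Gaussian vector under a polynomial map of degree at most $m$. Let $F$ and all its derivatives be bounded, with*

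$$\|\nabla F\|\le\Lambda\sqrt K,\qquad\|\nabla^2F\|_2\le\Lambda,\qquad\|\nabla^2F\|_F\le\Lambda\sqrt K.$$

*Then $\pi\propto e^F\gamma$ can be written as $\int q_x\,\pi(dx)$, where:*

*(a) $\int\mathrm{KL}(q_x\|\gamma)\,\pi(dx)\le(\frac12+\zeta)\int\|\nabla F\|^2d\pi$;*

*(b) every bounded $1$-Lipschitz function has variance at most $\Lambda'$ under every $q_x$;*

*(c) $\int\mathsf d(q_x,\mathcal N)\,\pi(dx)\le\zeta^2/3$.*

*Proof.* Ordinary Langevin dynamics needs a time that grows with $r$ to forget the Gaussian part of its starting point. We first use momentum to erase that part in constant time.

Let $T_0=4\pi/(3\sqrt3)<4$ and $T=T_0+\log(1/\zeta)$. Start from $Y_0=x$ and an independent $V_0\sim\gamma$, and run

$$dY=V\,dv,\quad dV=(-Y-V+\nabla F(Y))\,dv+\sqrt2\,dB\qquad(0\le v\le T_0),$$

$$dY=(-Y+\nabla F(Y))\,dv+\sqrt2\,dB\qquad(T_0\le v\le T).$$

Let $q_x$ be the law of $Y_T$. The first phase preserves $\pi\otimes\gamma$, and the second is reversible for $\pi$. So $\int q_x\,\pi(dx)=\pi$.

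Variation of constants gives

$$Y_v=k_0(v)x+G_v+\int_0^vk(v,w)\nabla F(Y_w)\,dw.\tag{12}$$

The scalar functions $k_0,k$ and the centered Gaussian process $G$ depend on neither $F$ nor $x$. We have $|k|\le1$, since the damped oscillator loses energy. On $[0,T_0]$,

$$k_0(v)=e^{-v/2}\Big(\cos\tfrac{\sqrt3v}2+\tfrac1{\sqrt3}\sin\tfrac{\sqrt3v}2\Big).$$

This vanishes at $T_0$, and $k_0=0$ afterwards. Stationarity in the case $F=0$ shows that $G_v\sim\mathcal N(0,(1-k_0(v)^2)I)$.

*Proof of (a).* Put $J=\int\|\nabla F\|^2d\pi$ and $H(v)=\int\mathrm{KL}(\operatorname{law}(Y_v\mid x)\|\gamma)\,\pi(dx)$. When $F=0$, the point $Y_{T_0}$ has law $\gamma$ for every $x$. Girsanov's theorem and stationarity therefore give $H(T_0)\le T_0J/4\le J$. In the second phase, (F4), (F1) and stationarity give $H'\le-H+J/2$. Hence $H(T)\le\zeta J+J/2$.

*Proof of (b).* Take the grid $v_j=jT/n$, and discretize (12):

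$$\hat Y_j=k_0(v_j)x+G_{v_j}+\sum_{i<j}\Big(\int_{v_i}^{v_{i+1}}k(v_j,w)\,dw\Big)\nabla F(\hat Y_i).$$

Write $\underline w$ for the last grid point before $w$. The discrete Gronwall inequality gives

$$\|Y_T-\hat Y_n\|\le e^{\Lambda T}\int_0^T\|\nabla F(Y_w)-\nabla F(Y_{\underline w})\|\,dw.\tag{13}$$

The vectors $G_{v_j}$ can be realized as linear functions of one standard Gaussian $\xi\in\mathbb R^{r(n+1)}$, each with operator norm at most $1$. By induction, $\xi\mapsto\hat Y_j$ is $(1+\Lambda T/n)^j$-Lipschitz. So $1$-Lipschitz functions of $\hat Y_n$ have variance at most $e^{2\Lambda T}$. For each $x$, (13) and path continuity give $\hat Y_n\to Y_T$ almost surely. This proves (b) with $\Lambda'=e^{2\Lambda T}$.

*Proof of (c).* Let $x\sim\pi$, and consider an increment of $\nabla F(Y)$ over a time $\Delta\le1$. In the first phase, its derivative $\nabla^2F(Y)V$ has second moment $\int\|\nabla^2F\|_F^2d\pi\le\Lambda^2K$. The increment thus has $L^2$ norm at most $\Delta\Lambda\sqrt K$. In the second phase, reversibility bounds its second moment by $2\Delta\int\|\nabla^2F\|_F^2d\pi$. By (13), for $n\ge T$,

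$$\mathbb E\|Y_T-\hat Y_n\|\le3Te^{\Lambda T}\Lambda\sqrt{KT/n}.$$

Fix $n=n(\Lambda,\zeta)$ so that this is at most $\zeta^2\sqrt K/6$.

Now $\hat Y_n=G_T(\xi)+R(\xi)$, where only $R$ depends on $F$ and $x$. With $\Lambda_1=T\Lambda e^{\Lambda T}$, the chain rule gives

$$\|R\|\le\Lambda_1\sqrt K,\qquad\|\nabla R\|_F\le\Lambda_1\sqrt K.$$

The Hermite components of $R$ satisfy $\sum_jj\,\mathbb E\|R_j\|^2=\mathbb E\|\nabla R\|_F^2$. Truncating at degree $D_1=\lceil(12\Lambda_1/\zeta^2)^2\rceil$ therefore costs at most $\zeta^2\sqrt K/12$ in $L^2$.

The truncation lies in a ball of radius $\Lambda_1\sqrt K$ in a space of dimension at most $r(r(n+1)+1)^{D_1}$. This ball has a $(\zeta^2\sqrt K/12)$-net of size at most $\exp(r^m)$, for some $m=m(\Lambda,\zeta)\ge D_1$. Let $\mathcal N$ consist of the laws of $G_T(\xi)+R^\circ(\xi)$, with $R^\circ$ in the net. The three errors sum to at most $\zeta^2\sqrt K/3$, which proves (c). ∎
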